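\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\begin{center}
{\Large\bf Joint Normality of Equally Spaced Smoothed Quantiles:
Exponential Sample Sizes, Critical Spacings, and Claim Count Examples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small
{\bf\em Abstract\/}.
Beta-smoothed sample quantiles of a discrete risk are known to be jointly
asymptotically normal when the distribution and the levels are fixed. We
determine how finely the levels can be spaced. Suppose that the risk takes
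$d\to\infty$ consecutive values whose probabilities follow a positive Lipschitz
profile, and that the levels fill an interval $(p,1)$ with spacing $h/(d+1)$,
where $h\ge1$. The joint normal approximation then becomes valid at the sample
size $e^{2\gamma d}$, up to powers of $d$, where $\gamma$ is given by a
constrained energy problem. From $d^5$ observations up to this threshold, the
coverage of Wald ellipsoids tends to zero, and no other estimator restores it
locally uniformly. We give an explicit necessary and sufficient condition for
$\gamma=0$. For the uniform distribution it reads $h\ge\pi/\arctan\pi$. For
$p=0$ we also find the critical spacings of geometric and Poisson distributions
with large means, the latter truncated at six or more standard deviations. A
separate calculation shows that, for a truncated zero-inflated Poisson model, the
95\% ellipsoid for the three quartiles, with known covariance, has coverage
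below 11\% at $n=10^8$.

\medskip
{\bf\em Keywords\/}. Claim Counts; Confidence Ellipsoids; Equilibrium Measures;
Runge Phenomenon; Smoothed Quantiles.}
\end{quote}

\section{Introduction and Motivation}

The Value-at-Risk of a claim count is a step function of the probability level,
which makes it awkward to interpret and to estimate. In the spirit of Harrell and
Davis (1982), Wang and Hutson (2011) replaced it by a beta-weighted average of
the $d$ support points. Brazauskas and Ratnam (2023) proved that the resulting
estimators at $l$ levels are jointly asymptotically normal. Yu, Brazauskas and
Zitikis (2023) carried this result to infinite supports by truncating at $k$
standard deviations from the mean. They proposed to report five smoothed
quantiles above a level $p$, a conditional five number summary.

These theorems allow any $l$, but they keep the distribution and the levels fixed
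as the sample size $n$ grows. It is natural to refine five numbers to an
$l$-number summary, and to ask how large $l$ can be before the joint
approximation demands unreasonably many observations. There is one obvious
limit: the covariance matrix is singular when $l>d-1$.

We show that the actual limit comes earlier, and we locate it exactly. Take the
uniform distribution on $d\to\infty$ points, and fill $(p,1)$ with levels
$h/(d+1)$ apart, where $h\ge1$. If
\[
h\;\ge\;\frac{\pi}{\arctan\pi}=2.488\ldots,
\]
then polynomially many observations suffice. For every smaller $h$, the coverage
of the Wald ellipsoid tends to zero at all sample sizes between $d^5$ and an
exponential function of $d$, although each single quantile is still approximately
normal after polynomially many observations. Thus a grid over $(0,1)$ can use at
most the fraction $(\arctan\pi)/\pi=0.4019\ldots$ of the $d-1$ available
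dimensions at polynomial cost. Using all of them costs $4^d$ observations, up to
powers of $d$. We obtain the exact exponent, and an explicit criterion for its
vanishing, whenever the probabilities follow a positive Lipschitz profile. We
know of no earlier result on these estimators with a growing number of levels.

The cause is Runge's phenomenon. A linear combination of beta densities can be
tiny at all the tail probabilities of the risk and enormous between them. The
delta method sees only the tiny values, whereas the estimator feels the enormous
ones.

That curvature can spoil a linear approximation is familiar (Bates and Watts,
1980), and our analytic tools also have a history. Polynomials bounded on a grid
were studied by Coppersmith and Rivlin (1992), Rakhmanov (2007), and Adcock,
Platte and Shadrin (2019). Constrained energy problems are due to Rakhmanov
(1996) and Dragnev and Saff (1997). Berman and Ortega-Cerd\`a (2018) proved, in
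great generality, that stable sampling requires the nodes to dominate an
equilibrium measure. Platte and Driscoll (2005) converted equally spaced Gaussian
kernels into weighted polynomials, as we do for beta kernels. Interpolation at a
well-distributed subset of the nodes is the idea of Boyd and Xu (2009). What we
add is the matching pair of statistical bounds, the extension of the lower bound
to arbitrary estimators, and the explicit critical spacings.

In Section~\ref{s2} we determine the critical sample size, and in
Section~\ref{s3} we decide when it is polynomial. Section~\ref{s4} treats
specific distributions, and Section~\ref{s5} concludes.

\section{Smoothed Quantile Vectors}\label{s2}

\subsection{Finite Domains}\label{s21}

Let $Y$ take consecutive integer values $y_1<\dots<y_d$ with positive
probabilities $q_1,\dots,q_d$, and put $F_j=q_1+\dots+q_j$. Its smoothed quantile
is
\[
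Q(u)=\sum_{j=1}^d\big(B_{u}(F_j)-B_{u}(F_{j-1})\big)y_j ,
\]
where $B_u$ is the beta c.d.f.\ with parameters $(d+1)u$ and $(d+1)(1-u)$. Fix
$h\ge1$ and $p\in[0,1)$, and consider the levels
\begin{equation}\label{levels}
u_i=1-\frac{ih}{d+1},\qquad 1\le i\le l:=\lfloor\theta(d-1)\rfloor,
\qquad \theta:=\frac{1-p}{h}.
\end{equation}

We parametrize the distribution by its tail probabilities
$x_j=q_{d-j+1}+\dots+q_d$ and write $\bx=(x_1,\dots,x_{d-1})$, with $x_0=0$ and
$x_d=1$. Let $b_i$ be the beta density with parameters $ih$ and $d+1-ih$.
Summation by parts gives
\[
Q(u_i)=y_1+\sum_{j=1}^{d-1}\int_0^{x_j}b_i(t)\,dt .
\]
Denote the vector of these $l$ numbers by $\bQ(\bx)$. Its estimator is
$\bQ(\widehat\bx)$, where $\widehat\bx$ holds the tail frequencies of $n$ i.i.d.\
observations. The asymptotic covariance matrix is $\Sigma(\bx)/n$, where
\[
\Sigma(\bx)=\mathbf{HDH}',\qquad H_{ij}=b_i(x_j),\qquad
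D_{ij}=\min(x_i,x_j)-x_ix_j .
\]

We measure the error of the normal approximation by
\[
\Delta_n=\sup_{E\text{ convex}}\Big|\PP\Big\{\sqrt n\,\Sigma(\bx)^{-1/2}
\big(\bQ(\widehat\bx)-\bQ(\bx)\big)\in E\Big\}-\mathcal N(0,I_l)(E)\Big| .
\]
Put $W(\mathbf v,\bs)=n\,\mathbf v'\Sigma(\bs)^{-1}\mathbf v$, with $W=0$ if the
matrix is singular. The two 95\% {\em Wald ellipsoids\/} cover $\bQ(\bx)$ when
\[
W\big(\bQ(\widehat\bx)-\bQ(\bx),\bs\big)\le\chi^2_{l,0.95},
\]
with $\bs=\bx$ (known covariance) and $\bs=\widehat\bx$ (plug-in covariance),
respectively.

We let $d\to\infty$ along a sequence of distributions such that, uniformly in $j$,
\begin{equation}\label{A}
q_j=d^{-1}g(j/d)\big(1+O(1/d)\big),
\end{equation}
where $g$ is a fixed, strictly positive, Lipschitz probability density on
$[0,1]$. Put $G(s)=\int_{1-s}^1g$. The points $x_j$ then have the limiting
density $\nu=(G^{-1})'$. Note that $\nu(0)=1/g(1)$, $\nu(1)=1/g(0)$, and
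$\min\nu=1/\max g$.

\subsection{Infinite Domains}\label{s22}

For a nonnegative count with mean $\mu$ and standard deviation $\sigma$, Yu,
Brazauskas and Zitikis (2023) apply these definitions to the conditional
distribution on the $d$ nonnegative integers in $[\mu-k\sigma,\mu+k\sigma]$.
Their estimator uses the sample window $\overline Y\pm kS$.

This case reduces to the preceding one. Suppose that $k>1$ is fixed,
$\sigma=O(d)$, the kurtosis is bounded, and $\mu\pm k\sigma$ are at distance at
least $1/d$ from the integers. Both $\EE(\overline Y-\mu)^2$ and
$\EE(S-\sigma)^2\le\EE(S^2-\sigma^2)^2/\sigma^2$ are $O(d^2/n)$. By Chebyshev's
inequality, the two windows therefore contain the same integers with probability
$1-O(d^4/n)$. On this event the estimator is that of Section~\ref{s21}, computed
from the $n'$ observations in the population window. Given $n'$, these
observations are i.i.d.\ from the truncated distribution, and
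$n'\ge(1-k^{-2})n/2$ with probability tending to one. We standardize by $n'$;
using $n$ instead would only shrink the ellipsoids.

\subsection{The Critical Sample Size}\label{s23}

For $t,s\in[0,1]$, define
\begin{gather*}
\psi(t)=\frac{t^h}{t^h+(1-t)^h},\qquad K(t,s)=\log|\psi(t)-\psi(s)|,\\
\phi(t)=p\log(1-t)+\theta\log\big(t^h+(1-t)^h\big).
\end{gather*}
The energy and the potential of a function $\lambda\ge0$ on $[0,1]$ are
\[
\mathcal E(\lambda)=\iint K(t,s)\lambda(t)\lambda(s)\,dt\,ds+2\int\phi\lambda,
\qquad V_\lambda(t)=\phi(t)+\int K(t,s)\lambda(s)\,ds .
\]
Let $\lambda_*$ maximize $\mathcal E$ subject to $0\le\lambda\le\nu$ and
$\int\lambda=\theta$. We check below that it exists and is unique. Write
$V=V_{\lambda_*}$ and
\begin{equation}\label{gamma}
v_0=\min_{\operatorname{supp}\lambda_*}V,\qquad \gamma=\max_{[0,1]}V-v_0\ \ge 0 .
\end{equation}
The exponent $\gamma$ depends only on $g$, $h$, and $p$.

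\begin{theorem}\label{main}
Assume \eqref{levels} and \eqref{A}. There is a constant $\kappa\ge5$ such that
the following statements hold as $d\to\infty$.
\begin{enumerate}
\item[\rm(i)] If $n\ge d^{\kappa}e^{2\gamma d}$, then $\Delta_n\to0$, and the
coverage of both Wald ellipsoids tends to $0.95$.
\item[\rm(ii)] If $\gamma>0$ and $d^5\le n\le d^{-\kappa}e^{2\gamma d}$, then
$\Delta_n\to1$, and the coverage of both Wald ellipsoids tends to $0$.
\item[\rm(iii)] In the situation of {\rm(ii)}, there are distributions
$\bx^{(1)},\dots,\bx^{(d)}$ on the same support and satisfying \eqref{A}, whose
sampling laws $\PP_r$ are within total variation distance $O(d^{-1/2})$ of $\PP$,
such that
\[
\sup_{\bT}\ \min_{1\le r\le d}\
\PP_r\Big\{W\big(\bT-\bQ(\bx^{(r)}),\bx^{(r)}\big)\le\chi^2_{l,0.95}\Big\}
=O(d^{-1/2}).
\]
The supremum is over all estimators $\bT$.
\item[\rm(iv)] If $n\ge d^\kappa$, then each standardized coordinate of
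$\bQ(\widehat\bx)-\bQ(\bx)$ is asymptotically standard normal, uniformly over the
coordinates, whatever the value of $\gamma$.
\end{enumerate}
\end{theorem}

Under the conditions of Section~\ref{s22}, parts (i), (ii), and (iv) consequently
hold for the estimated window too, with $d^6$ in place of $d^5$ and $\kappa+1$ in
place of $\kappa$.

\begin{proof}
Throughout, $d$ is large, and $C$ denotes positive constants that depend only on
$g$, $h$, $p$, and the constant in \eqref{A}.

\medskip\noindent{\em Step 1: The energy problem.}
The derivative $\psi'(t)$ lies between two positive multiples of
$(t(1-t))^{h-1}$. Integrate it over the middle half of the segment between $t$
and $s$, and then over the half nearest to $t$. This gives
$|\psi(t)-\psi(s)|\ge|t-s|^h/C$ and $|\psi(t)-\psi(s)|\ge\psi'(t)|t-s|/C$. Hence
\begin{equation}\label{kernel}
h\log|t-s|-C\le K(t,s)\le0,\qquad |\partial_tK(t,s)|\le C/|t-s| .
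\end{equation}
In particular, $K$ and $\phi$ are square integrable. So $\mathcal E$ is weakly
continuous on the feasible set, which is nonempty and weakly compact in $L^2$,
and a maximizer exists. For two densities of equal mass and finite energy,
\begin{equation}\label{concave}
\mathcal E(\lambda_1)-\mathcal E(\lambda_2)
=2\int V_{\lambda_2}(\lambda_1-\lambda_2)
+\iint K\,(\lambda_1-\lambda_2)\otimes(\lambda_1-\lambda_2),
\end{equation}
and the last term is negative unless $\lambda_1=\lambda_2$ (Saff and Totik, 1997,
Lemma~I.1.8, applied to the images under $\psi$). Thus $\mathcal E$ is strictly
concave, $\lambda_*$ is unique, and $\int V(\lambda-\lambda_*)\le0$ for every
feasible $\lambda$.

If $|t-t'|\le\varepsilon\le1/2$, the integral term of $V$ changes by at most
$C\varepsilon\log(1/\varepsilon)$ between $t$ and $t'$. To see this, split the
integral at $|s-t|=2\varepsilon$ and use \eqref{kernel}. In particular,
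$V:[0,1]\to[-\infty,\infty)$ is continuous. Next,
\begin{equation}\label{sat}
\lambda_*=\nu\quad\text{a.e.\ on }\{V>v_0\}.
\end{equation}
Otherwise, for some $v>v_0$, we could move mass from $\{V<v\}$, which has
positive $\lambda_*$-mass, to $\{V>v\}$, and obtain
$\int V(\lambda-\lambda_*)>0$.

The number $v_0$ is finite. If it were not, \eqref{sat} would give $\theta=1$,
hence $p=0$ and a bounded $V$. Finally, $\phi$ is Lipschitz except near $1$ when
$p>0$, and in that case $V(t)\to-\infty$ as $t\to1$. Therefore
\begin{equation}\label{mod}
\max(V,v_0-1)\ \text{ has modulus of continuity }\ C\varepsilon\log(1/\varepsilon).
\end{equation}

\medskip\noindent{\em Step 2: Weighted polynomials.}
Let $\delta=\frac14\min_jq_j$, which is of order $1/d$, and let
$I=[\delta,1-\delta]$. Call $\bs=(s_1,\dots,s_{d-1})$ {\em admissible\/} if
$\max_j|s_j-x_j|\le\delta$. For $\ba\in\mathbb R^l$ put $f_\ba=\sum_ia_ib_i$, and
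let $\mathcal F$ be the space of these functions. The density $b_i$ is a multiple
of $w\,\psi^{i-1}(1-\psi)^{l-i}$, where
\[
w(t)=t^{h-1}(1-t)^{d-lh}\big(t^h+(1-t)^h\big)^{l-1}.
\]
Hence $\mathcal F=\{w\cdot P(\psi):\deg P\le l-1\}$. On $I$ we have
$\log w=d\phi+O(\log d)$ and $|w'/w|\le Cd^2$.

The quantity $\ba'\Sigma(\bs)\ba$ is the variance of
$\sum_jf_\ba(s_j)1\{U\le s_j\}$ for a uniform variable $U$. When $\bs$ is
admissible, this step function of $U$ has a jump of size $|f_\ba(s_j)|$ between
two intervals of length at least $2\delta$. Consequently,
\begin{equation}\label{var}
\delta\max_jf_\ba(s_j)^2\le\ba'\Sigma(\bs)\ba\le d^2\max_jf_\ba(s_j)^2 .
\end{equation}
Since $l\le d-1$, it follows that $\Sigma(\bs)$ is invertible.

We now select $l$ nodes that imitate $\lambda_*$. For $0\le j\le d-1$ put
$t_j=G(j/(d-1))$ and $A_j=(d-1)\int_0^{t_j}\lambda_*$, and let
\[
Z=\{j\ge1:\lfloor A_j\rfloor>\lfloor A_{j-1}\rfloor\}.
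\]
The increments of $A_j$ lie in $[0,1]$. So $Z$ has exactly $\lfloor A_j\rfloor$
elements up to $j$, and $|Z|=l$. By \eqref{A}, the cell $[t_{j-1},t_j]$ lies
within $C/d$ of $s_j$ for admissible $\bs$. If $j\in Z$, this cell meets
$\operatorname{supp}\lambda_*$. If $j\notin Z$, then $A_j-A_{j-1}<1$, and by
\eqref{sat} the cell meets $\{V\le v_0\}$. Thus \eqref{mod} gives
\begin{equation}\label{nodes}
dV(s_j)\ge dv_0-C\log d\quad(j\in Z),\qquad
dV(s_j)\le dv_0+C\log d\quad(j\notin Z).
\end{equation}

For $Z'\subset Z$ with $|Z\setminus Z'|\le2$, put
$\Pi_{Z'}(t)=w(t)\prod_{j\in Z'}(\psi(t)-\psi(s_j))$. We claim that, for
admissible $\bs$ and $t\in I$,
\begin{equation}\label{prod}
|\Pi_{Z'}(t)|\le d^Ce^{dV(t)},\qquad\text{and}\qquad
|\Pi_{Z'}(t)|\ge d^{-C}e^{dV(t)}\ \text{ if }\ \min_{j\in Z'}|t-s_j|\ge\delta .
\end{equation}
Let $K_d=\max(K,-C\log d)$, with $C$ so large that $K_d(t,s)=K(t,s)$ for
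$|t-s|\ge\delta$. The function $K_d(t,\cdot)$ has two monotone pieces, so its
supremum norm and total variation are $O(\log d)$. The counting function of
$\{s_j:j\in Z\}$ differs from $d\int_0^s\lambda_*$ by $O(1)$. Integration by
parts, followed by \eqref{kernel} on $|s-t|<\delta$, yields
\[
\sum_{j\in Z'}K_d(t,s_j)=d\int K_d(t,s)\lambda_*(s)\,ds+O(\log d)
=d\int K(t,s)\lambda_*(s)\,ds+O(\log d).
\]
Adding $\log w(t)$ and using $K\le K_d$ proves \eqref{prod}.

\medskip\noindent{\em Step 3: Parts (i) and (iv).}
Take $\bs=\bx$. Lagrange interpolation represents every $f\in\mathcal F$ as
\[
f=\sum_{j\in Z}f(x_j)\frac{\Pi_{Z\setminus\{j\}}}{\Pi_{Z\setminus\{j\}}(x_j)},
\qquad\text{where}\qquad
\Pi_{Z\setminus\{j\}}'=\frac{w'}{w}\Pi_{Z\setminus\{j\}}
+\psi'\sum_{i\in Z\setminus\{j\}}\Pi_{Z\setminus\{i,j\}} .
\]
By \eqref{nodes} and \eqref{prod},
\begin{equation}\label{markov}
\max_I|f'|\le d^Ce^{\gamma d}\max_j|f(x_j)| .
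\end{equation}

Let $\Omega=\{\max_j|\widehat x_j-x_j|\le\sqrt{d/n}\}$. Hoeffding's inequality
gives $\PP(\Omega^c)\le2de^{-2d}$. Since $n\ge d^5$, the vector $\widehat\bx$ is
admissible on $\Omega$. Write
$\bQ(\widehat\bx)-\bQ(\bx)=\mathbf H(\widehat\bx-\bx)+\mathbf R$. On $\Omega$,
Taylor's formula, \eqref{markov}, and \eqref{var} give
\[
|\ba'\mathbf R|\le \frac{d^2}{2n}\max_I|f_\ba'|
\le \frac{d^Ce^{\gamma d}}{n}\big(\ba'\Sigma(\bx)\ba\big)^{1/2}
\qquad\text{for all }\ba .
\]
Equivalently, $\|\sqrt n\,\Sigma(\bx)^{-1/2}\mathbf R\|\le\varepsilon_n
:=d^Ce^{\gamma d}/\sqrt n$. We choose $\kappa$ so that $d^4\varepsilon_n\to0$.

The standardized linear term is $n^{-1/2}$ times a sum of $n$ independent copies
of a centered vector $\xi$ with identity covariance. Each value of $\xi$ has
probability at least $4\delta$, so $\|\xi\|^2\le l/(4\delta)$ and
$\EE\|\xi\|^3\le Cd^2$. We use two results of Rai\v c (2019, Theorems~1.1 and
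1.2). The normal approximation error of such a sum over convex sets is at most
$(42l^{1/4}+16)\EE\|\xi\|^3/\sqrt n$. Enlarging or shrinking a convex set by
$\varepsilon$ changes its standard normal measure by at most
$l^{1/4}\varepsilon$. Therefore
\[
\Delta_n\le Cd^{9/4}/\sqrt n+l^{1/4}\varepsilon_n+\PP(\Omega^c)\to0 .
\]
This also settles the ellipsoid with known covariance.

For the other ellipsoid, normalize $\max_j|f_\ba(x_j)|=1$. On $\Omega$, passing
from $\bx$ to $\widehat\bx$ changes each $f_\ba(x_j)$ and each $D_{ij}$ by
$O(\varepsilon_n)$. By \eqref{var},
$\ba'\Sigma(\widehat\bx)\ba/\ba'\Sigma(\bx)\ba=1+O(d^3\varepsilon_n)$ uniformly
in $\ba$. So the two Wald statistics differ by a factor $1+o(1/d)$. Since
$\chi^2_{l,0.95}=O(d)$ and the $\chi^2_l$ densities with $l\ge2$ are uniformly
bounded, part (i) follows.

For part (iv), note that $t(1-t)b_i(t)$ is largest at $t=1-u_i$. Let $x_j$ be the
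nearest node. The logarithm of the ratio of its values at $1-u_i$ and $x_j$ is
$d+1$ times a Bernoulli Kullback--Leibler divergence. It is thus at most
$(d+1)(1-u_i-x_j)^2/(x_j(1-x_j))\le C$. As $|b_i'/b_i|\le Cd^2$ on $I$, we obtain
\eqref{markov} for $f=b_i$ without the factor $e^{\gamma d}$. The preceding
argument, in dimension one, proves (iv).

\medskip\noindent{\em Step 4: A direction of exponential curvature.}
From now on $\gamma>0$. Consider a component of $\{V>v_0\}$ that contains a
maximum point of $V$. This interval has an endpoint at which $V=v_0$. Let $m$ be
the index of a cell containing the maximum point. Let $m'\ne m$ be the index of a
cell inside the component and within $C/d$ of that endpoint. Both indices belong
to $Z$ by \eqref{sat}. Put $Z'=Z\setminus\{m,m'\}$ and
$J=[x_m-\delta,x_m+\delta]$.

Let $\bs$ be admissible. The function $\Pi_{Z'}$ vanishes at $s_j$ for $j\in Z'$.
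By \eqref{mod}, \eqref{nodes}, and \eqref{prod}, its modulus is at most
$d^Ce^{dv_0}$ at $s_{m'}$ and at all $s_j$ with $j\notin Z$, and at least
$d^{-C}e^{d(v_0+\gamma)}$ on $J$. Since $|Z'|=l-2$, a suitable multiple
$\omega=\omega_\bs$ of $\Pi_{Z'}$ satisfies
\begin{equation}\label{omega}
\omega,\ \omega\psi\in\mathcal F,\qquad |\omega(s_j)|\le1\ \ (j\ne m),\qquad
\omega\ge d^{-C}e^{\gamma d}\ \text{ on }J .
\end{equation}

Write $\bs[t]$ for $\bs$ with its $m$th coordinate replaced by $t$. We claim
that, for every $\bT\in\mathbb R^l$, each of the sets
\begin{equation}\label{sets}
\big\{t\in J:W\big(\bQ(\bs[t])-\bT,\bs[t]\big)\le d^2\big\},\qquad
\big\{t\in J:W\big(\bQ(\bs[t])-\bT,\bx\big)\le d^2\big\}
\end{equation}
is covered by two intervals of length $L=d^Cn^{-1/4}e^{-\gamma d/2}$. We use the
following fact about a $C^1$ function $\Lambda$ on an interval containing $t_0$:
\begin{equation}\label{fact}
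\begin{gathered}
\text{if }|\Lambda'(t)|\ge A|t-t_0|\text{ throughout, then }
\{|\Lambda|\le\varepsilon\}\\
\text{is covered by two intervals of length }2\sqrt{\varepsilon/A}.
\end{gathered}
\end{equation}
Indeed, on either side of $t_0$ the function is monotone, and it changes by at
least $Ar^2/2$ over an interval of length $r$.

For the first set, let $f_{\ba_0}=\omega$ and $f_{\ba_1}=\omega\psi$, and put
\[
\Lambda(t)=\big(\ba_1-\psi(t)\ba_0\big)'\big(\bQ(\bs[t])-\bT\big),\qquad
M(t)=\ba_0'\big(\bQ(\bs[t])-\bT\big).
\]
The function $\omega\cdot(\psi-\psi(t))$ vanishes at $t$ and has modulus at most
one at the other coordinates of $\bs[t]$. By \eqref{var} and the Cauchy--Schwarz
inequality, $|\Lambda|\le d^2/\sqrt n$ on the first set. Since
$\frac{d}{dt}\ba'\bQ(\bs[t])=f_\ba(t)$, we have the exact identities
\[
\Lambda'=-\psi'M,\qquad M'=\omega .
\]
Let $t_0$ minimize $|M|$ on $J$. By \eqref{omega} and $\psi'\ge d^{-C}$, the
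hypothesis of \eqref{fact} holds with $A=d^{-C}e^{\gamma d}$.

For the second set, take $f_\ba=\omega_\bx\cdot(\psi-\psi(x_m))$ and
$\Lambda(t)=\ba'(\bQ(\bs[t])-\bT)$. Again $|\Lambda|\le d^2/\sqrt n$ on the set.
Now $\Lambda'=f_\ba$, so \eqref{fact} applies with $t_0=x_m$ and
$A=d^{-C}e^{\gamma d}$. This proves the claim.

\medskip\noindent{\em Step 5: Parts (ii) and (iii).}
Enlarge $\kappa$ so that $n\le d^{-\kappa}e^{2\gamma d}$ implies
$L\le d^{-3}n^{-1/2}$. Condition on $(\widehat x_j)_{j\ne m}$, and suppose that
these numbers are within $\delta$ of their means. Then
$n(\widehat x_m-\widehat x_{m-1})$ is binomial with variance at least $n/(Cd)$.
No atom of a binomial law exceeds $0.47$ divided by its standard deviation
(Baillon, Cominetti and Vaisman, 2016). Apply the claim with $\bT=\bQ(\bx)$ and
$s_j=\widehat x_j$ for $j\ne m$. Each of the two Wald statistics is then at most
$d^2$ with probability at most
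\[
\PP(\Omega^c)+2(nL+1)\,C\sqrt{d/n}=O(d^{-2}).
\]
We have $\chi^2_{l,0.95}\le d^2$, and the ball of radius $d$ has standard normal
measure at least $1-l/d^2$. Part (ii) follows.

For part (iii), put $\bx^{(r)}=\bx[x_m+rd^{-2}n^{-1/2}]$ for $1\le r\le d$. Only
two probabilities change, each by at most $1/(d\sqrt n)$, so \eqref{A} is
preserved. The Kullback--Leibler divergence per observation is at most the
chi-square divergence, which is at most $C/(dn)$. By Pinsker's inequality,
$\PP_r$ is within $Cd^{-1/2}$ of $\PP$ in total variation.

The $m$th coordinates of the $\bx^{(r)}$ are more than $L$ apart. By the claim
for the first set in \eqref{sets}, at most two of the $d$ events in (iii) can
occur together, whatever the value of $\bT$. One of them therefore has
$\PP$-probability at most $2/d$, and hence $\PP_r$-probability at most
$2/d+Cd^{-1/2}$. This proves (iii) and completes the proof.
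\end{proof}

\section{Critical Spacings}\label{s3}

The sample size in Theorem~\ref{main} is polynomial exactly when $\gamma=0$. We
now turn this condition into a pointwise comparison of two explicit functions.

Put $c=1/h$. Let $R=1$ if $h=1$, and otherwise let $R$ have the Lamperti density
\[
\frac{\sin\pi c}{\pi}\,\frac{r^{c-1}}{1+2r^c\cos\pi c+r^{2c}},\qquad r>0 .
\]
This is the law of a ratio of two i.i.d.\ positive $c$-stable variables. Its
Stieltjes and Mellin transforms are classical (see James, 2010):
\begin{equation}\label{lamperti}
\EE\frac1{z+R}=\frac{z^{c-1}}{1+z^c}\quad(z>0),\qquad
\EE R^{s}=\frac{\sin\pi s}{c\sin(\pi s/c)}\quad(|\operatorname{Re}s|<c).
\end{equation}
Define $z_p\in(0,\infty]$ by $\EE\sqrt{R/(R+z_p)}=p$. With
$z=z(x)=(x/(1-x))^h$, set
\begin{equation}\label{rho}
\rho_{h,p}(x)=\frac1{\pi x(1-x)}\,
\EE\left[\frac{\sqrt{Rz}}{R+z}\sqrt{\frac{(z_p-z)_+}{z_p+R}}\,\right],
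\qquad 0<x<1 .
\end{equation}
When $p=0$, we have $z_p=\infty$ and the last square root is read as $1$.

\begin{theorem}\label{crit}
Let $g$, $h$, and $p$ be as in Section~\ref{s21}, and put
$h_0(a)=\pi/\arctan(\pi/a)$.
\begin{enumerate}
\item[\rm(i)] $\gamma=0$ if and only if $\rho_{h,p}\le\nu$ on $(0,1)$.
\item[\rm(ii)] If $h\ge h_0(\max g)$, then $\gamma=0$.
\item[\rm(iii)] If $h<h_0(g(1))$, and in particular if $h\le2$, then $\gamma>0$.
When $p=0$, the same conclusion holds if $h<h_0(g(0))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\rho=\rho_{h,p}$. From $\sqrt{Rz}/(R+z)\le\min(z/R,R/z)^{c/2}$ and
\eqref{lamperti} we get $\rho(x)\le C(x(1-x))^{-1/2}$. Hence $\rho$ has finite
energy, and the logarithmic integrals below converge absolutely. The image of
$\rho(x)\,dx$ under $x\mapsto z$ has density $c\,\EE m_R(z)$, where
\[
m_r(z)=\frac1{\pi(r+z)}\sqrt{\frac{r(z_p-z)}{z(z_p+r)}},\qquad 0<z<z_p .
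\]
Off $[0,z_p]$, the Cauchy transform of $m_r$ is
\[
\int\frac{m_r(t)}{z-t}\,dt=\frac1{z+r}
\left(1-\sqrt{\frac{r(z-z_p)}{z(z_p+r)}}\,\right).
\]
Indeed, the right side has no pole at $-r$, vanishes at infinity, and has the
required jump across the cut. For $p=0$ we take the limit $z_p\to\infty$.

It follows that $m_r$ has mass $1-\sqrt{r/(r+z_p)}$, and so $\int\rho=\theta$.
The real part of the transform equals $1/(z+r)$ on $(0,z_p)$ and is smaller on
$(z_p,\infty)$. Integrating from $0$, we obtain
\[
\int\log|1-z/t|\,m_r(t)\,dt\le\log(1+z/r),\qquad\text{with equality for }z\le z_p .
\]
By \eqref{lamperti}, $c\,\EE\log(1+z/R)=\log(1+z^c)=-\log(1-x)$. Moreover,
\[
|\psi(x)-\psi(s)|=\Big|1-\frac{z(x)}{z(s)}\Big|\,\psi(s)\big(1-\psi(x)\big),
\qquad \phi(x)+\theta\log\big(1-\psi(x)\big)=\log(1-x).
\]
Together these relations show that $V_\rho\le\int\rho\log\psi$, with equality on
the support of $\rho$.

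By \eqref{concave}, a density of mass $\theta$ whose potential is maximal
throughout its support is the unique maximizer of $\mathcal E$ among all
densities of that mass and finite energy. So if $\rho\le\nu$, then
$\lambda_*=\rho$ and $\gamma=0$. Conversely, if $\gamma=0$, then $\lambda_*$ is
also such a density, and $\rho=\lambda_*\le\nu$ almost everywhere. Since $\rho$
and $\nu$ are continuous, part (i) follows.

Next we compute $\rho(0+)$. For $h>1$, substitute $R=z\tau$ in the integral
\eqref{rho} and let $x\to0$. The denominator of the Lamperti density is at least
$\sin^2\pi c$. Dominated convergence for $c<1/2$, and Fatou's lemma otherwise,
give
\begin{equation}\label{edge}
\rho_{h,p}(0+)=\frac{\sin\pi c}{\pi^2}\int_0^\infty\frac{\tau^{c-1/2}}{1+\tau}\,d\tau
=\begin{cases}\pi^{-1}\tan(\pi/h),&h>2,\\ \infty,&h\le2 .\end{cases}
\end{equation}
For $h=1$ the infinite limit is immediate from \eqref{rho}.

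It remains to show that this limit is the supremum of $\rho_{h,p}$. As
$\rho_{h,p}\le\rho_{h,0}$, we may take $p=0$. Then $m_r$ is the density of
$rX^2$, where $X$ is standard Cauchy, and $\EE|X|^{2ic\xi}=1/\cosh(\pi c\xi)$.
By \eqref{lamperti}, the image of $\rho_{h,0}(x)\,dx$ under
$x\mapsto\log(x/(1-x))$ has the Fourier transform
\[
c\,\EE(RX^2)^{ic\xi}=\frac{\tanh\pi c\xi}{\sinh\pi\xi}
=\frac{\pi\xi}{\sinh\pi\xi}\cdot\frac{\tanh\pi c\xi}{\pi\xi}.
\]
The first factor is the transform of the logistic density. By the partial
fraction expansion of $\tanh$, the second is the transform of the positive even
function $\eta(v)=2\pi^{-2}\sum_{j\text{ odd}}j^{-1}e^{-jh|v|/2}$. Writing the
convolution in the variable $x$, we find
\begin{equation}\label{series}
\rho_{h,0}(x)=\int_{-\infty}^\infty
\frac{\eta(v)\,dv}{\cosh^2(v/2)\big(1+(2x-1)\tanh(v/2)\big)^2}
=\sum_{j\ge0}c_j(2x-1)^{2j},\qquad c_j\ge0 ,
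\end{equation}
because the odd powers cancel. Hence $\rho_{h,0}$ is symmetric about $1/2$ and
increases toward both endpoints. Parts (ii) and (iii) now follow from (i) by
comparing \eqref{edge} with $\min\nu=1/\max g$, with $\nu(0)=1/g(1)$, and, for
$p=0$, with $\nu(1)=1/g(0)$.
\end{proof}

\section{Claim Count Examples}\label{s4}

We call $h^*$ the {\em critical spacing\/} if $\gamma=0$ exactly for $h\ge h^*$.

\subsection{Uniform and Geometric Distributions}

For the uniform distribution on $d$ points, $g\equiv1$. Parts (ii) and (iii) of
Theorem~\ref{crit} then meet, and
\[
h^*=\frac{\pi}{\arctan\pi}\qquad\text{for every }p\in[0,1).
\]
In the extreme case $h=1$ and $p=0$, we have $l=d-1$, $\lambda_*\equiv1$, and
$V(t)=t\log t+(1-t)\log(1-t)-1$. So $\gamma=\log2$, and the critical sample size
is $4^d$ up to powers of $d$.

Consider next a geometric distribution whose mean tends to infinity, truncated at
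$\mu\pm k\sigma$ with $k>1$. Here $d=(k+1)\mu+O(1)$, and \eqref{A} holds with
$g(s)$ proportional to $e^{-(k+1)s}$. The maximum of $g$ is $g(0)$, so for $p=0$
\[
h^*=\pi\Big/\arctan\frac{\pi(1-e^{-k-1})}{k+1}.
\]

\subsection{Poisson Distributions}

Let the Poisson mean tend to infinity. By Stirling's formula, \eqref{A} holds
with $g(s)=2k\,\Phi'(k(2s-1))/(2\Phi(k)-1)$, where $\Phi$ is the standard normal
c.d.f. We show that for $p=0$ and $k\ge6$ the critical spacing is the unique root
of
\begin{equation}\label{poisson}
\frac4{\pi^2}\int_0^\infty\frac{\tanh(t/h)}{\sinh t}\,dt
=\frac{\sqrt{2\pi}\,(2\Phi(k)-1)}{2k}.
\end{equation}

The right side is $\nu(1/2)$. By Fourier inversion, the left side is
$\rho_{h,0}(1/2)$, and it decreases strictly to zero in $h$. So $\gamma>0$ below
the root. The inequality $\tanh y\ge y-y^3/3$ gives
$\rho_{h,0}(1/2)\ge h^{-1}-\pi^2h^{-3}/6\ge0.89/h$ for $h\ge4$. Since
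$\nu(1/2)<0.21$, the root exceeds $4$.

For $h\ge4$ we also have $\rho_{h,0}(0+)\le4/(\pi h)\le1.5\,\rho_{h,0}(1/2)$.
Hence \eqref{series} implies
\[
\rho_{h,0}(x)/\rho_{h,0}(1/2)\le1+(2x-1)^2/2 .
\]
On the other hand, $\nu(x)/\nu(1/2)=e^{\zeta^2/2}$, where $\zeta\ge0$ solves
$2\Phi(\zeta)-1=(2\Phi(k)-1)|2x-1|$. Since $2\Phi(\zeta)-1\le0.8\,\zeta$, we have
$\zeta\ge|2x-1|$. So $\rho_{h,0}\le\nu$ whenever $h$ is at least the root, as
required.

Table~\ref{tab} lists the results for the values of $k$ used by Yu, Brazauskas
and Zitikis (2023). About $d/h^*$ levels can be used at polynomial cost.

\begin{table}[h!]
\centering
\caption{Critical spacings $h^*$ for $p=0$ and large means.}\label{tab}
\medskip
\begin{tabular}{|l|ccc|}
\hline
Distribution & $k=\pi$ & $k=\pi^2$ & $k=\pi^3$\\
\hline
Geometric & 4.9 & 11.2 & 32.1\\
Poisson & not covered by \eqref{poisson} & 7.7 & 24.7\\
\hline
\end{tabular}
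\end{table}

\subsection{A Zero-Inflated Poisson Distribution}

Zero-inflated distributions do not satisfy \eqref{A}, but the argument of Steps~4
and~5 can be carried out directly, and three levels already suffice. We take a
model from the simulation study of Yu, Brazauskas and Zitikis (2023):
\[
\PP\{Y=0\}=0.8,\qquad \PP\{Y=j\}=\frac{0.2}{(e-1)\,j!}\quad(j\ge1),\qquad k=\pi^3 .
\]
The population window is $\{0,\dots,22\}$. We treat it as known and sample from
the truncated distribution. Thus $d=23$, and the quartiles are the levels
\eqref{levels} with $h=6$ and $p=0$. The tail probabilities
$S_j=\PP\{Y>j\mid Y\le22\}$ begin, to six decimals, with $0.200000$, $0.083605$,
$0.025407$, and $0.006008$.

With $z(t)=(t/(1-t))^6$, choose $\ba$ so that
\[
f_\ba(t)=t^5(1-t)^{17}\Big(\frac{z(t)}{z(S_0)}-1\Big)\Big(\frac{z(t)}{z(S_1)}-1\Big).
\]
This function vanishes at $S_0$ and $S_1$, so Minkowski's inequality gives
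\[
\big(\ba'\Sigma(\bx)\ba\big)^{1/2}\le\sum_{j\ge2}S_j^{11/2}(1-S_j)^{35/2}
<1.1\times10^{-9}.
\]
The 95\% ellipsoid with known covariance can therefore cover only if
\[
\big|\ba'\big(\bQ(\widehat\bx)-\bQ(\bx)\big)\big|\le3.1\times10^{-9}/\sqrt n .
\]

Given $(\widehat S_j)_{j\ge1}$, the expression inside the modulus is a function
of $\widehat S_0$ with derivative $f_\ba$. On $[0.18,0.22]$, the ratio
$f_\ba(t)/(t-S_0)$ is a product of three positive increasing factors. It exceeds
$0.03$ at $t=0.18$ and $0.1$ at $t=0.199$. When $\widehat S_1\le0.11$, the
conditional variance of $n\widehat S_0$ exceeds $0.098n$, so each of its atoms is
at most $1.51/\sqrt n$. We now apply \eqref{fact}.
\begin{itemize}
\item For $n=10^4$, at most $2$ values of $\widehat S_0$ in $[0.18,0.22]$ allow
coverage.
\item For $n=10^8$, at most $708$ values of $\widehat S_0$ in $[0.199,0.201]$
allow coverage.
\end{itemize}
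In both cases, Hoeffding's inequality bounds by $0.001$ the probability that
$\widehat S_0$ leaves the interval or that $\widehat S_1>0.11$. The coverage is
therefore below 4\% at $n=10^4$, the largest sample size of that study, and still
below 11\% at $n=10^8$. The failure occurs in a direction of extremely small
variance, so an entrywise comparison of covariance matrices cannot reveal it.

\section{Summary and Concluding Remarks}\label{s5}

For distributions with a positive Lipschitz profile and equally spaced levels
with $h\ge1$, we have determined, up to powers of $d$, the sample size from which
the joint normal approximation of smoothed quantiles is valid. It is polynomial
when $\rho_{h,p}\le\nu$ and exponential otherwise. In particular, it is
exponential for every such profile when $1\le h\le2$. The lower bound extends to
arbitrary estimators in the local sense of Theorem~\ref{main}(iii), so a bias
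correction cannot remove it.

These results do not contradict limit theorems for a fixed distribution. They
show how late such theorems can take effect. Under our assumptions, single
quantiles remain approximately normal at polynomial sample sizes, and the
difficulty lies in procedures that invert the covariance matrix. We have not
optimized the power $\kappa$, nor treated unequally spaced levels or ellipsoids
built from a bootstrap covariance matrix.

\section*{References}

\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adcock, B., Platte, R.B. and Shadrin, A. (2019). Optimal sampling rates for
approximating analytic functions from pointwise samples. {\em IMA J. Numer.
Anal.} 39, 1360--1390.

Baillon, J.-B., Cominetti, R. and Vaisman, J. (2016). A sharp uniform bound for
the distribution of sums of Bernoulli trials. {\em Combin. Probab. Comput.} 25,
352--361.

Bates, D.M. and Watts, D.G. (1980). Relative curvature measures of nonlinearity.
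{\em J. Roy. Statist. Soc. B} 42, 1--25.

Berman, R.J. and Ortega-Cerd\`a, J. (2018). Sampling of real multivariate
polynomials and pluripotential theory. {\em Amer. J. Math.} 140, 789--820.

Boyd, J.P. and Xu, F. (2009). Divergence (Runge phenomenon) for least-squares
polynomial approximation on an equispaced grid and Mock--Chebyshev subset
interpolation. {\em Appl. Math. Comput.} 210, 158--168.

Brazauskas, V. and Ratnam, P. (2023). Smoothed quantiles for measuring discrete
risks. {\em North American Actuarial Journal} 27, 253--277.

Coppersmith, D. and Rivlin, T.J. (1992). The growth of polynomials bounded at
equally spaced points. {\em SIAM J. Math. Anal.} 23, 970--983.

Dragnev, P.D. and Saff, E.B. (1997). Constrained energy problems with
applications to orthogonal polynomials of a discrete variable. {\em J. Anal.
Math.} 72, 223--259.

Harrell, F.E. and Davis, C.E. (1982). A new distribution-free quantile
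estimator. {\em Biometrika} 69, 635--640.

James, L.F. (2010). Lamperti-type laws. {\em Ann. Appl. Probab.} 20, 1303--1340.

Platte, R.B. and Driscoll, T.A. (2005). Polynomials and potential theory for
Gaussian radial basis function interpolation. {\em SIAM J. Numer. Anal.} 43,
750--766.

Rai\v c, M. (2019). A multivariate Berry--Esseen theorem with explicit
constants. {\em Bernoulli} 25, 2824--2853.

Rakhmanov, E.A. (1996). Equilibrium measure and the distribution of zeros of the
extremal polynomials of a discrete variable. {\em Sb. Math.} 187, 1213--1228.

Rakhmanov, E.A. (2007). Bounds for polynomials with a unit discrete norm.
{\em Ann. of Math.} 165, 55--88.

Saff, E.B. and Totik, V. (1997). {\em Logarithmic Potentials with External
Fields}. Springer, Berlin.

Wang, D. and Hutson, A.D. (2011). A fractional order statistic towards defining
a smooth quantile function for discrete data. {\em J. Statist. Plann. Inference}
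141, 3142--3150.

Yu, D., Brazauskas, V. and Zitikis, R. (2023). Measuring discrete risks on
infinite domains: theoretical foundations, conditional five number summaries, and
data analyses. arXiv:2304.02723.

\endgroup

\end{document}
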